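# A Short Proof of Partial Identification by Masked Neural Causal Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Observational data usually determine a causal graph only up to Markov equivalence, so an interventional probability may only be bounded. Ejaz, Pan, Yang, and Bareinboim proved that optimizing over *masked neural causal models* recovers the optimal bounds. Their proof simulates an arbitrary causal model by discretizing its noise and composing two networks per variable. We give a shorter proof that needs no such simulation. Both optimization problems depend only on conditional probability tables, and every table is generated by a step function of one real variable. The only result we quote is the Verma–Pearl description of Markov equivalence. The proof also shows that the bounds are attained, that one hidden layer suffices, and that two of the four mask constraints are redundant.

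## 1 Introduction

Neural causal models (NCMs) turn causal inference into optimization: one minimizes and maximizes a query over networks that reproduce the data [14, 15]. Ejaz, Pan, Yang, and Bareinboim [4] extend this approach to graphs known only up to Markov equivalence, by letting a learnable mask choose the inputs of each network. Their main theorem (Thm. 3 of [4], restated there as Thm. 4) says that the resulting optima are exactly the optimal causal bounds.

Its proof rests on three representation lemmas from [14]. The first makes the noise of a causal model finite, the second generates that noise with a network, and the third implements the mechanisms with another network. How much of this does the theorem need?

Consider binary variables $X \to Y$ with $P(Y=1\mid X=0)=0.3$ and $P(Y=1\mid X=1)=0.8$. The true mechanism of $Y$ may use very complicated noise, but it affects interventional probabilities only through these two numbers. To reproduce them, draw $U$ uniformly from $[0,1]$, put $T=2X+U$, and set

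$$Y=\mathbf 1[T\ge 0.7]-\mathbf 1[T\ge 2]+\mathbf 1[T\ge 2.2].$$

The parent selects one of the intervals $[0,1]$ and $[2,3]$, and the noise selects a point in it. This is already a neural network, and the same construction works for any finite domains.

This paper makes two contributions.

1. We prove the main theorem of [4] from three elementary lemmas (Thm. 1). The proof covers arbitrary finite domains, arbitrary exogenous distributions, real-valued masks, and joint interventions. It does not assume that the data distribution is positive.
2. The same argument shows that the optima exist, bounds the size of the networks needed, and makes the collider and directed-edge constraints unnecessary. The expressiveness theorem of [4] follows as well (Cor. 1).

Sec. 3 states the results, Sec. 4 compares the two proofs, and Appendix A gives the proofs in full.

## 2 Background and Problem Statement

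### 2.1 Related work

**Bounds under graph uncertainty.** IDA [5] computes the possible effects across an equivalence class in linear models. Bellot [1] also studies bounds under Markov equivalence, and Padh et al. [7] optimize a query over a set of plausible graphs by gradient methods. The theorem considered here is due to [4], whose proof is the only earlier one we know.

**Expressiveness of NCMs.** The strategy of simulating a finite noise and then the mechanisms comes from [14]. It is reused in [15, 3, 4] and is tied to canonical representations of discrete causal models [17]. Approximation results are known for Lipschitz causal models [12], and for Markov kernels computed by shallow stochastic networks [6].

**Ideas used here.** Our ingredients are classical. What we add is a combination of them that replaces the representation lemmas.

- Lemma 1 is the truncated factorization [10, 11, 8], together with the induction on path length from [4, Prop. 2].
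- Lemma 2 combines the sampling of a table with uniform noise [2] and the projection of finitely many inputs onto a line, familiar from memorization results such as [16].
- Lemma 3 is a form of the known fact that a faithful graph is the sparsest Markov representation, uniquely up to equivalence [9]. Its collider test is the orientation rule of the PC algorithm [11].

### 2.2 Preliminaries

**Notation.** The observed variables are $\mathbf V=(V_1,\dots,V_n)$. Each has a finite domain $\mathrm{dom}(V_i)$, encoded as a subset of a Euclidean space, for example by integers or bit vectors. Lowercase letters denote values, and $\mathbf{Pa}_i$ denotes the parents of $V_i$ in the graph under discussion.

**Structural causal models [8].** As in [4], every structural causal model (SCM) is Markovian. An SCM on a directed acyclic graph (DAG) $\mathcal G$ consists of independent noises $U_1,\dots,U_n$, with arbitrary distributions, and equations

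$$V_i=f_i(\mathbf{Pa}_i,U_i)$$

with measurable $f_i$. The intervention $\mathrm{do}(\mathbf X=\mathbf x)$ replaces $f_i$ by the constant $x_i$ for each $V_i\in\mathbf X$. Solving the equations in topological order gives their unique solution $\mathbf V_{\mathbf x}$. For an SCM $\mathcal M$ and $\mathbf Y\subseteq\mathbf V$, we write $P^{\mathcal M}(\mathbf y_{\mathbf x})=\Pr(\mathbf Y_{\mathbf x}=\mathbf y)$. The case $\mathbf X=\emptyset$ gives the observational distribution.

**Markov equivalence [11].** An interior vertex of a path is a *collider* if both of its path edges point into it. A set $\mathbf S$ *blocks* the path if some interior non-collider is in $\mathbf S$, or if some collider lies outside $\mathbf S$ together with all its descendants. It *d-separates* two vertices if it blocks every path between them. DAGs with the same d-separations are *Markov equivalent*. An *unshielded triple* is a two-edge path with non-adjacent endpoints. We quote one standard result, which [4] also quotes as background.

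**Fact 1** (Verma and Pearl [13]). *Two DAGs are Markov equivalent exactly when their adjacencies agree and each unshielded triple is a collider in both or in neither.*

An equivalence class is described by its completed partially directed acyclic graph (CPDAG) $\mathcal E$. This graph has the adjacencies common to the class, and it directs an edge exactly when all members agree on the direction. We write $[\mathcal E]$ for the class, and $\mathcal T_{\mathcal E}$ for the set of unshielded triples $(i,j,k)$ that $\mathcal E$ does not orient as $V_i\to V_j\leftarrow V_k$.

**The problem.** We keep the standing assumptions of [4, Sec. 2.2]. The distribution $P(\mathbf V)$ is generated by an SCM on a DAG $\mathcal G^*$ with CPDAG $\mathcal E$. It is *faithful* to $\mathcal G^*$: whenever $V_i$ and $V_k$ are independent given $\mathbf S\subseteq\mathbf V\setminus\{V_i,V_k\}$, the set $\mathbf S$ d-separates them in $\mathcal G^*$. A query $P(\mathbf y_{\mathbf x})$ is fixed.

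**Definition 1** (Optimal bounds [4, Def. 1]). *The optimal bounds $l$ and $r$ are the infimum and supremum of*

$$Q_{\rm SCM}=\{P^{\mathcal M}(\mathbf y_{\mathbf x}) : \mathcal M\text{ is an SCM on some }\mathcal G\in[\mathcal E],\ P^{\mathcal M}(\mathbf V)=P(\mathbf V)\}.$$

## 3 A Tabular Description of the Bounds

### 3.1 Masked NCMs and Probability Tables

We first recall the neural model.

**Definition 2** (Masked NCM [4, Defs. 2–4]). *A masked NCM $\mathcal N$ consists of a mask $\mathbf m\in[0,1]^{n\times n}$, independent noises $U_i\sim\mathrm{Unif}([0,1])$, and functions $f_i(\mathbf v_{-i},u_i)\in\mathrm{dom}(V_i)$ computed by neural networks. The function $f_i$ depends on $\mathbf v_{-i}$ only through the coordinates $v_j$ with $m_{ji}>0$. The* mask graph *has an edge $V_j\to V_i$ whenever $m_{ji}>0$.*

*Starting from a fixed $\mathbf V^{(0)}$, all variables are updated simultaneously:*

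$$V_i^{(t)}=f_i(\mathbf V_{-i}^{(t-1)},U_i).\tag{1}$$

*Interventions replace functions by constants. We write $P^{\mathcal N}(\mathbf y_{\mathbf x}^{(d)})$ for the probability that $\mathbf Y^{(d)}=\mathbf y$ under $\mathrm{do}(\mathbf X=\mathbf x)$.*

The initial value is $\mathbf 0$ in [4], but it will play no role. The admissible networks include feed-forward networks of threshold units $\mathbf 1[\mathbf w\cdot\mathbf z\ge t]$, as in the constructions of [14] on which [4] relies. Any other architecture may be admitted alongside them.

A *table* for $V_i$ assigns a probability distribution $K_i(\cdot\mid\mathbf{pa}_i)$ on $\mathrm{dom}(V_i)$ to every value of its parents. For tables $K=(K_1,\dots,K_n)$ on a DAG $\mathcal G$, define

$$p^{\mathcal G,K}_{\mathbf x}(\mathbf v)=\prod_{V_i\in\mathbf X}\mathbf 1[v_i=x_i]\prod_{V_i\notin\mathbf X}K_i(v_i\mid\mathbf{pa}_i).\tag{2}$$

We write $p^{\mathcal G,K}_{\mathbf x}(\mathbf y)$ for the sum of (2) over all $\mathbf v$ that agree with $\mathbf y$, and we omit the subscript when $\mathbf X=\emptyset$. The first lemma says that only the tables matter, whether the equations are solved or iterated.

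**Lemma 1** (From mechanisms to tables). *Consider an SCM on $\mathcal G$ and any intervention. Let $\ell(\mathcal G)\le n$ be the largest number of vertices on a directed path. Iterating the equations as in (1) gives $\mathbf V^{(d)}_{\mathbf x}=\mathbf V_{\mathbf x}$ for all $d\ge\ell(\mathcal G)$. This vector has distribution $p^{\mathcal G,K}_{\mathbf x}$, where*

$$K_i(v_i\mid\mathbf{pa}_i)=\Pr\big(f_i(\mathbf{pa}_i,U_i)=v_i\big).$$

These tables are defined without conditioning, so parent values of probability zero need no special treatment. The lemma also applies to a masked NCM with an acyclic mask graph, because its functions and noises form an SCM on that graph.

Conversely, every table comes from a network.

**Lemma 2** (From tables to networks). *Let $A$ and $B$ be finite nonempty subsets of Euclidean spaces, and let $K(\cdot\mid\mathbf a)$ be a distribution on $B$ for each $\mathbf a\in A$. There is a network $g:A\times[0,1]\to B$, with one hidden layer of at most $|A||B|$ threshold units, such that for $U\sim\mathrm{Unif}([0,1])$,*

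$$\Pr\big(g(\mathbf a,U)=b\big)=K(b\mid\mathbf a)\qquad\text{for all }\mathbf a\in A,\ b\in B.$$

### 3.2 Optimizing over a Markov Equivalence Class

The CPDAG enters the neural problem through four constraints on the mask.

**Definition 3** ($\mathcal E$-subspace [4, Def. 5]). *A masked NCM lies in the $\mathcal E$-subspace if*

- *(i) $h(\mathbf m):=\operatorname{tr}(e^{\mathbf m})-n=0$;*
- *(ii) $c(\mathbf m):=\sum_{(i,j,k)\in\mathcal T_{\mathcal E}}m_{ij}m_{kj}=0$;*
- *(iii) $m_{ij}=1$ whenever $\mathcal E$ contains $V_i\to V_j$;*
- *(iv) $m_{ij}=m_{ji}=0$ whenever $V_i$ and $V_j$ are non-adjacent in $\mathcal E$.*

Such a mask may omit edges of $\mathcal E$, so its graph need not belong to $[\mathcal E]$. Fitting the data rules this out, and it also forces the correct colliders.

**Lemma 3** (The data determine the class). *Suppose an SCM on a DAG $\mathcal H$ generates $P(\mathbf V)$, and every adjacency of $\mathcal H$ is an adjacency of $\mathcal G^*$. Then $\mathcal H\in[\mathcal E]$.*

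We can now compare $Q_{\rm SCM}$ with its neural and tabular counterparts:

$$Q_{\rm NCM}=\{P^{\mathcal N}(\mathbf y^{(n)}_{\mathbf x}):\mathcal N\text{ is in the }\mathcal E\text{-subspace},\ P^{\mathcal N}(\mathbf V^{(n)})=P(\mathbf V)\},$$

$$Q_{\rm tab}=\{p^{\mathcal G,K}_{\mathbf x}(\mathbf y):\mathcal G\in[\mathcal E],\ K\text{ is a family of tables on }\mathcal G,\ p^{\mathcal G,K}=P\}.$$

**Theorem 1** (Partial identification). *The sets $Q_{\rm NCM}$, $Q_{\rm SCM}$, and $Q_{\rm tab}$ are equal, nonempty, and compact. In particular,*

$$l=\min Q_{\rm NCM},\qquad r=\max Q_{\rm NCM}.\tag{3}$$

*Moreover, $Q_{\rm NCM}$ does not change if we*

- *(a) drop any part of constraints (ii) and (iii), or*
- *(b) allow only binary masks, and for each $V_i$ only networks with one hidden layer of at most $|\mathrm{dom}(\mathbf{Pa}_i)|\,|\mathrm{dom}(V_i)|$ threshold units.*

Equation (3) is the main theorem of [4]. The proof is the cycle of inclusions $Q_{\rm NCM}\subseteq Q_{\rm SCM}\subseteq Q_{\rm tab}\subseteq Q_{\rm NCM}$. Part (a) concerns exact fit to the population distribution, so constraints (ii) and (iii) may still help in training.

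Lemmas 1 and 2 also give the expressiveness theorem [4, Thm. 1].

**Corollary 1** (Expressiveness). *Let $\mathcal G$ be a DAG and let $d\ge\ell(\mathcal G)$. SCMs on $\mathcal G$ induce the same families of interventional distributions as masked NCMs with mask graph $\mathcal G$ evaluated at depth $d$.*

The path length in [4, Thm. 1] should be counted in vertices, as it is here, since even an isolated variable needs one update.

## 4 Comparison with the Original Proof

| Task | Proof in [4] | This proof |
|---|---|---|
| Handle arbitrary noise | Reduce to finite exogenous domains [14, Lemma 2] | No reduction |
| Build the networks | Compose a noise network [14, Lemma 5] with a mechanism network [14, Lemma 4] | One telescoping sum, Eq. (4) |
| Match the distributions | Change variables between two exogenous spaces | Both equal Eq. (2) |
| Recover adjacencies | Existence of d-separating sets, the global Markov property, and faithfulness | One independence read from a structural equation, and faithfulness |
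| Recover colliders | A separate argument from (ii) and (iii) | The same independence |

Both proofs use Fact 1, the induction on path length, and the acyclicity criterion of [18], whose one-line argument we include.

The main saving comes from preserving less. The original construction reproduces the random function $f_i(\cdot,U_i)$, including its joint behavior at different parent values. That behavior matters for counterfactuals, but the theorem concerns only interventions. A binary variable with $k$ binary parents has $2^{2^k}$ possible response functions, whereas Lemma 2 uses at most $2^{k+1}$ units. Our construction need not preserve counterfactual distributions.

## 5 Conclusions

Optimizing over SCMs and optimizing over masked NCMs are two forms of one finite-dimensional problem about probability tables (Thm. 1). A product formula takes models to tables, and a step function takes tables to networks. One conditional independence for each non-adjacent pair then places every feasible mask in the correct equivalence class.

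## Appendix A: Proofs

### A.1 Masked NCMs and Probability Tables

**Proof of Lemma 1.** Let $\ell_i$ be the largest number of vertices on a directed path ending at $V_i$. Every parent $V_j$ of $V_i$ has $\ell_j\le\ell_i-1$. By induction on $\ell_i$, the $i$-th coordinates of $\mathbf V^{(t)}_{\mathbf x}$ and $\mathbf V_{\mathbf x}$ agree for all $t\ge\ell_i$, since both are computed from the same noise and the same parent values.

The intervened equations have a unique solution. Hence $\mathbf V_{\mathbf x}=\mathbf v$ exactly when $v_i=x_i$ for all $V_i\in\mathbf X$ and $f_i(\mathbf{pa}_i,U_i)=v_i$ for all $V_i\notin\mathbf X$. For fixed $\mathbf v$, the $i$-th condition involves no random variable other than $U_i$. The probabilities therefore multiply, which gives (2). $\square$

**Proof of Lemma 2.** Choose $\mathbf w$ outside the finitely many hyperplanes $\mathbf w\cdot(\mathbf a-\mathbf a')=0$, for distinct $\mathbf a,\mathbf a'\in A$. Scale it so that the intervals $I_{\mathbf a}=[\mathbf w\cdot\mathbf a,\ \mathbf w\cdot\mathbf a+1]$ are disjoint. If $A$ is a single point, as for a variable without parents, take $\mathbf w=\mathbf 0$.

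Cut each $I_{\mathbf a}$ into consecutive pieces, each containing its left endpoint: one piece of length $K(b\mid\mathbf a)$, labeled $b$, for every $b$ with $K(b\mid\mathbf a)>0$. Let $t_1<\dots<t_N$ be the left endpoints of all the pieces, so that $N\le|A||B|$. Let $b_1,\dots,b_N$ be their labels, and put $b_0=0$. Define

$$g(\mathbf a,u)=\sum_{s=1}^N(b_s-b_{s-1})\,\mathbf 1[\mathbf w\cdot\mathbf a+u\ge t_s].\tag{4}$$

This is a network with $N$ hidden threshold units. The sum telescopes to the label of the piece containing $\mathbf w\cdot\mathbf a+u$. Since $\mathbf w\cdot\mathbf a+U$ is uniform on $I_{\mathbf a}$, that label is $b$ with probability $K(b\mid\mathbf a)$. $\square$

### A.2 Optimizing over a Markov Equivalence Class

**Proof of Lemma 3.** Let $V_i$ and $V_k$ be non-adjacent in $\mathcal H$, with $V_i$ before $V_k$ in a topological order of $\mathcal H$. Let $\mathbf S$ be the set of parents of $V_k$ in $\mathcal H$. The pair $(V_i,\mathbf S)$ is a function of the noises of variables before $V_k$, so it is independent of $U_k$. Since $V_k=f_k(\mathbf S,U_k)$, the variables $V_i$ and $V_k$ are independent given $\mathbf S$. By faithfulness, $\mathbf S$ blocks every path between them in $\mathcal G^*$.

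A one-edge path cannot be blocked, so $V_i$ and $V_k$ are non-adjacent in $\mathcal G^*$. Together with the hypothesis, this shows that the two graphs have the same adjacencies.

Now let $V_j$ be a common neighbor of $V_i$ and $V_k$. On the two-edge path through $V_j$,

$$V_j\text{ is a collider in }\mathcal G^*\iff V_j\notin\mathbf S\iff V_k\to V_j\text{ in }\mathcal H\iff V_j\text{ is a collider in }\mathcal H.$$

The first equivalence holds because $\mathbf S$ blocks this path in $\mathcal G^*$, and the second is the definition of $\mathbf S$. For the third, $V_k\to V_j$ places $V_j$ after $V_k$, hence after $V_i$, which forces $V_i\to V_j$. Fact 1 now gives $\mathcal H\in[\mathcal E]$. $\square$

**Proof of Theorem 1.** As observed in [18], $h(\mathbf m)=\sum_{t\ge1}\operatorname{tr}(\mathbf m^t)/t!$ expands into one positive term for each closed directed walk of the mask graph. So (i) holds exactly when that graph is acyclic.

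*Step 1: $Q_{\rm NCM}\subseteq Q_{\rm SCM}$.* Let $\mathcal N$ satisfy (i), (iv), and $P^{\mathcal N}(\mathbf V^{(n)})=P(\mathbf V)$. By (i), its functions and noises form an SCM $\mathcal M$ on its mask graph $\mathcal H$. By Lemma 1, $\mathcal M$ generates $P(\mathbf V)$ and has the same query value as $\mathcal N$. By (iv) and Lemma 3, $\mathcal H\in[\mathcal E]$.

*Step 2: $Q_{\rm SCM}\subseteq Q_{\rm tab}$.* Apply Lemma 1 to the empty intervention and to $\mathrm{do}(\mathbf X=\mathbf x)$.

*Step 3: $Q_{\rm tab}\subseteq Q_{\rm NCM}$.* Let $\mathcal G\in[\mathcal E]$ and $p^{\mathcal G,K}=P$. Take the adjacency matrix of $\mathcal G$ as the mask. It satisfies (i) because $\mathcal G$ is acyclic, and (iii) and (iv) by the definition of $\mathcal E$. It satisfies (ii) because, by Fact 1, each unshielded collider of $\mathcal G$ is shared by the whole class and so is oriented in $\mathcal E$.

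Let $f_i$ be the network that Lemma 2 gives for $K_i$, with zero weights on the non-parents. By Lemma 1, this masked NCM has observational distribution $p^{\mathcal G,K}=P$ and query value $p^{\mathcal G,K}_{\mathbf x}(\mathbf y)$.

The three sets are therefore equal. Step 1 used neither (ii) nor (iii), which proves (a). Step 3 built only models of the kind described in (b), which proves (b).

Finally, for each of the finitely many $\mathcal G\in[\mathcal E]$, the tables with $p^{\mathcal G,K}=P$ form a closed subset of a finite product of simplices. The query is a polynomial in their entries, so $Q_{\rm tab}$ is compact. It is nonempty because it contains the query value of the true SCM. $\square$

**Proof of Corollary 1.** By Lemma 1, a model of either kind induces the family $(p^{\mathcal G,K}_{\mathbf x})_{\mathbf X,\mathbf x}$ for some tables $K$. Conversely, given any tables $K$ on $\mathcal G$, take the networks from Lemma 2 with independent uniform noises. They define both an SCM on $\mathcal G$ and a masked NCM whose mask is the adjacency matrix of $\mathcal G$. By Lemma 1, both induce that family. $\square$
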